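\documentclass[onecolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{A Short Derivation of the Energy Extremals for Controllable
Single-Input Systems on $SU(1,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper gives a short proof of the theorem of Wu, Li, Zhang and Tarn on
the extremals of the minimum energy problem for a controllable right
invariant system on $SU(1,1)$ with drift and one unconstrained input. An
abnormal extremal control is constant. A nonconstant normal extremal
control is a rational expression in a Weierstrass function, possibly
degenerate, and its derivative. The proof makes the control matrix
triangular. One entry of the costate matrix then obeys the Weierstrass
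equation up to an affine change of variable, and the control is recovered
from a linear equation. No quartic has to be integrated, and one formula
covers all nonconstant normal extremals.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Some optimal control problems for quantum systems with a three dimensional
symmetry group have extremals that can be written in closed form. A well
known instance is the minimum energy problem on $SU(2)$, studied by
D'Alessandro and Dahleh~\cite{DD}. Its noncompact counterpart concerns the
system
\begin{equation}\label{sys}
\dot X(t)=[A+u(t)B]X(t),\qquad X(0)=I_2,
\end{equation}
where $X(t)\in SU(1,1)$, the control $u$ is real and unconstrained, and
$A$ and $B$ lie in $su(1,1)$, the real span of
\begin{equation}
K_x=\frac12\begin{pmatrix}0&-i\\ i&0\end{pmatrix},\quad
K_y=\frac12\begin{pmatrix}0&-1\\ -1&0\end{pmatrix},\quad
K_z=\frac12\begin{pmatrix}-i&0\\ 0&i\end{pmatrix}.
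\end{equation}
The task is to reach a prescribed matrix $X(T)=X_f$ with the least energy
\begin{equation}\label{cost}
J(u)=\int_0^T u(t)^2\,dt .
\end{equation}

Wu, Li, Zhang and Tarn~\cite{WLZT} determined the extremal controls for
every controllable pair $(A,B)$, extending work of Jurdjevic on the pair
$(K_x,K_z)$. They found that abnormal extremals are constant, and that
normal extremals are expressed by the Weierstrass function $\wp$ or, in
degenerate cases, by elementary functions. Their proof establishes two
lemmas on commutators and derives an equation $\dot u^2=f(u)$ with $f$ of
degree at most four. This equation is integrated by three different
substitutions, according to the pair $(A,B)$. The patterns of repeated
roots of $f$ lead to more than a dozen further formulas.

The cases can be merged by the classical formula of Biermann and
Weierstrass for the solutions of $\dot u^2=f(u)$~\cite[\S20.6]{WW}. It is
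used, for example, in~\cite{HBV} for the Colombo top, a closely related
system on the sphere. That route keeps the derivation of the quartic and
moves the rest of the work into the proof of the inversion formula, for
which see~\cite[Appendix~A]{CM}.

In this paper, we bypass the quartic. We write all matrices in the basis
$(e,2Ae)$, where $e$ is an eigenvector of $B$, and take as the unknown the
lower left entry of the costate matrix. Along an abnormal extremal this
entry is a nonzero constant, which fixes the control. Along a normal
extremal the square of its derivative is a polynomial in the entry of
degree exactly three, for every controllable pair. The control then
follows from a linear equation. Besides the maximum principle and
elementary facts on differential equations, we use only the basic
properties of $\wp$ recalled in Section~\ref{sec4}. No lemma
of~\cite{WLZT} and no controllability criterion enters the proofs. As
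in~\cite{WLZT}, the result describes all candidates for optimality. It
does not decide which candidate is optimal for a given target.

Several ingredients are borrowed. Using an off-diagonal entry of a
$2\times2$ Lax matrix as a coordinate is a standard device in integrable
systems~\cite{Sk}. Expressed through $u$ and $\dot u$, our entry is a
Miura--Gardner transform~\cite{Mi}, and the same expression underlies the
classical passage from a quartic curve to a cubic one~\cite[Ch.~10]{Mo}.
Pelinovsky and Weikard~\cite[\S2]{PW} start from a known Weierstrass
representation of the elliptic wave of the modified KdV equation and
deduce that its Miura transforms are affine in $\wp$. The point here is
that, in the above basis, the maximum principle yields the cubic equation
directly.

Section~\ref{sec2} fixes the notation and recalls the maximum principle.
Section~\ref{sec3} introduces the basis and determines the abnormal
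extremals, and Section~\ref{sec4} determines the normal ones. Two examples
follow in Section~\ref{sec5}, and Section~\ref{sec6} concludes.

\section{Preliminaries on the Control System on $SU(1,1)$}\label{sec2}

We keep the notation of~\cite{WLZT}. The matrices $K_x,K_y,K_z$ are
orthonormal for $\langle M,N\rangle=2\Tr(MN^\dag)$, so this product is
real and symmetric on $su(1,1)$. The space $su(1,1)$ is closed under
$N\mapsto N^\dag$. Define the real numbers
\begin{equation}
\alpha=2\Tr(AB),\qquad \beta=2\Tr(A^2),\qquad \gamma=2\Tr(B^2),\qquad
\delta=\alpha^2-\beta\gamma .
\end{equation}
Since $A$ and $B$ are traceless, $A^2=\frac{\beta}{4}I_2$ and
$B^2=\frac{\gamma}{4}I_2$.

Controls are bounded measurable functions on $[0,T]$ with $T>0$, although
Sections~\ref{sec3} and~\ref{sec4} need only integrability. Controls that
agree almost everywhere (a.e.) are identified. System (\ref{sys}) is
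\emph{controllable} if every element of $SU(1,1)$ equals $X(T)$ for some
control and some $T$. The maximum principle reads as follows~\cite{Ba,Ju}.

\begin{theorem}\label{pmp}
Let $u$ be an optimal control with trajectory $X$. Then there are
$S\in su(1,1)$ and $\lambda_o\in\{0,1\}$, not both zero, such that for
almost every $t$ the value $v=u(t)$ minimizes
\begin{equation}\label{ham}
\langle S,X(t)^{-1}(A+vB)X(t)\rangle+\tfrac12\lambda_o v^2,
\qquad v\in\mathbb R .
\end{equation}
\end{theorem}

A control with this property is called an \emph{extremal} with multiplier
$S$. It is \emph{abnormal} if $\lambda_o=0$ and \emph{normal} if
$\lambda_o=1$. For any control and any $S$, introduce the costate matrix
and two of its components,
\begin{equation}\label{costate}
P=-XS^\dag X^{-1},\qquad u_A=2\Tr(PA),\qquad u_B=2\Tr(PB).
\end{equation}
These functions are absolutely continuous, and (\ref{sys}) gives
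\begin{equation}\label{lax}
\dot P=[A+uB,P],\qquad P(0)=-S^\dag .
\end{equation}
The expression (\ref{ham}) equals $-u_A-vu_B+\frac12\lambda_ov^2$. The
minimum condition therefore says exactly that
\begin{equation}\label{cond}
u_B=0\quad\text{(abnormal case)},\qquad\qquad
u_B=u\quad\text{(normal case)}.
\end{equation}

\section{Control Function for the Abnormal Extremal}\label{sec3}

We begin with two lemmas that serve for both kinds of extremals.

\begin{lemma}\label{basis}
Assume that system (\ref{sys}) is controllable, and let
$\kappa\in\mathbb C$ be either square root of $\gamma$. Then
$\delta\neq0$, and $\mathbb C^2$ has a basis in which
\begin{equation}\label{form}
A=\frac12\begin{pmatrix}0&\beta\\ 1&0\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}\kappa&2\alpha\\ 0&-\kappa\end{pmatrix}.
\end{equation}
\end{lemma}

\pf A common eigenvector of $A$ and $B$ would be an eigenvector of every
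reachable matrix. But $\exp K_z$ and $\exp K_x$ have no common
eigenvector, so neither do $A$ and $B$. In particular $B\neq0$.

Choose $e\neq0$ with $Be=\frac{\kappa}{2}e$. Then $(e,2Ae)$ is a basis. In
it, $A$ has the stated form because $A^2=\frac{\beta}{4}I_2$, and the
second column of $B$ is fixed by $\Tr B=0$ and $2\Tr(AB)=\alpha$. The
vector $w=(\alpha,-\kappa)^{\mathsf T}$ is nonzero and satisfies
$Bw=-\frac{\kappa}{2}w$. It is not an eigenvector of $A$, so
$0\neq\det(w,2Aw)=\alpha^2-\beta\gamma$. \epf

In this basis, write the traceless operator $P$ defined in (\ref{costate})
as
\begin{equation}\label{entries}
P=\frac12\begin{pmatrix}r&s\\ p&-r\end{pmatrix}.
\end{equation}
The functions $p,r,s$ may be complex and depend on the choice of $\kappa$.
The traces $u_A$ and $u_B$ do not depend on it.

\begin{lemma}\label{ident}
In the setting of Lemma~\ref{basis}, take any control and any
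$S\in su(1,1)$, and put $c_0=\langle S,S^\dag\rangle$. Then, a.e.,
\begin{gather}
2u_A=s+\beta p,\qquad u_B=\kappa r+\alpha p,\label{traces}\\
\dot p=r-\kappa up,\qquad \dot r=(\beta+\alpha u)p-u_A,\label{ode}\\
\delta p=\alpha u_B-\gamma u_A-\kappa\dot u_B,\label{miura}\\
\dot u_A+u\dot u_B=0,\qquad r^2+ps=c_0.\label{cons}
\end{gather}
\end{lemma}

\pf Multiplying (\ref{entries}) by (\ref{form}) and taking traces gives
(\ref{traces}). The first column of (\ref{lax}) gives (\ref{ode}), once
$s$ is replaced by $2u_A-\beta p$. Hence
\begin{equation}\label{dub}
\dot u_B=\kappa\dot r+\alpha\dot p=\alpha r+\kappa(\beta p-u_A).
\end{equation}
Multiply by $\kappa$ and use $\kappa r=u_B-\alpha p$ to get (\ref{miura}).
Finally, with $M=A+uB$ we have $\dot u_A+u\dot u_B=2\Tr([M,P]M)=0$, and
$r^2+ps=2\Tr(P^2)=c_0$ because $P$ is conjugate to $-S^\dag$. \epf

\begin{theorem}\label{abnormal}
Assume that system (\ref{sys}) is controllable. If $\gamma=0$, it has no
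abnormal extremal. If $\gamma\neq0$, it has exactly one on $[0,T]$, namely
the constant control $u=-\alpha/\gamma$.
\end{theorem}

\pf Suppose that $u_B\equiv0$ and $S\neq0$. Then $u_A$ is constant by
(\ref{cons}), and so is $p=-\gamma u_A/\delta$ by (\ref{miura}). If $p=0$,
then (\ref{ode}) gives $r=0$ and $u_A=0$, hence $s=0$ and $S=0$, which is
excluded. Thus $p\neq0$, and therefore $\gamma\neq0$. Since $\dot p=0$, we
have $r=\kappa up$, and
\[
0=u_B=\kappa r+\alpha p=(\gamma u+\alpha)p\qquad\text{a.e.}
\]
So $u=-\alpha/\gamma$. Conversely, for this constant control take
$S=-(A+uB)^\dag$, which is nonzero by (\ref{form}). Then $P\equiv A+uB$
and $u_B=\alpha+\gamma u=0$. \epf

{\it Remark:} The abnormal trajectory is
$\exp[t(A-\frac{\alpha}{\gamma}B)]$. For a target off this curve, every
candidate is normal.

\section{Control Function for the Normal Extremal}\label{sec4}

We first recall the Weierstrass function $\wp(z)=\wp(z;g_2,g_3)$. It is an
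even meromorphic solution of
\begin{equation}\label{weier}
\dot x^2=4x^3-g_2x-g_3 .
\end{equation}
When $g_2^3\neq27g_3^2$, it is elliptic and takes every complex
value~\cite[Ch.~XX and \S21.73]{WW}. When $g_2^3=27g_3^2$, the cubic
equals $4(x-\rho)^2(x+2\rho)$ for some $\rho$, and $\wp$ stands for
\begin{equation}\label{degen}
\wp(z)=\rho+\frac{3\rho}{\sinh^2(\sqrt{3\rho}\,z)}\quad(\rho\neq0),
\qquad\qquad \wp(z)=\frac1{z^2}\quad(\rho=0).
\end{equation}
These functions satisfy (\ref{weier}) by direct differentiation, and they
take every value except $\rho$. The next lemma is standard.

\begin{lemma}\label{wp}
Let $x:[0,T]\to\mathbb C$ be a nonconstant analytic solution of
(\ref{weier}). Then there is $a\in\mathbb C$ with $\wp(a)=x(0)$ and
$\wp'(a)=\dot x(0)$, and $x(t)=\wp(t+a)$ for every such $a$.
\end{lemma}

\pf Differentiating (\ref{weier}) shows that both $x$ and $\wp$ solve
$\ddot x=6x^2-g_2/2$. If $x(0)$ were a repeated root of the cubic, then
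$x$ would start at an equilibrium of this equation and be constant. Hence
$x(0)=\wp(a)$ for some $a$. Then $\wp'(a)=\pm\dot x(0)$, and replacing $a$
by $-a$ corrects the sign if necessary. Uniqueness for the second order
equation gives $x(t)=\wp(t+a)$. \epf

For a multiplier $S$, recall that $c_0=\langle S,S^\dag\rangle$ and define
\begin{gather}
c_1=\tfrac12\langle S,B\rangle^2-\langle S,A\rangle,\qquad
m=\beta+2\gamma c_1,\qquad n=2c_1+\gamma c_0,\\
g_2=\frac{m^2+3\delta n}{12},\qquad
g_3=-\frac{2m^3+9\delta mn+27\delta^2c_0}{432}.\label{inv}
\end{gather}
The initial values used below are also explicit in $S$. The numbers $p(0)$
and $r(0)$ are entries of $-2S^\dag$ in the basis of Lemma~\ref{basis},
and $u_B(0)=-\langle S,B\rangle$.

\begin{theorem}\label{normal}
Assume that system (\ref{sys}) is controllable, and let $u$ be a normal
extremal on $[0,T]$ with multiplier $S$. Then $u$ is the constant
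$-\langle S,B\rangle$, or $p$ is nonconstant for at least one square root
$\kappa$ of $\gamma$. For every root with nonconstant $p$,
\begin{equation}\label{main}
u(t)=\frac{\alpha p(t)+\kappa\dot p(t)}{1-\gamma p(t)}\quad\text{a.e.},
\qquad\qquad p(t)=\frac{12\,\wp(t+a;g_2,g_3)-m}{3\delta}.
\end{equation}
Here $a\in\mathbb C$ is any solution of the equations
\begin{equation}\label{phase}
\wp(a)=\frac{\delta}{4}\,p(0)+\frac{m}{12},\qquad
\wp'(a)=\frac{\delta}{4}\,\bigl[r(0)-\kappa u_B(0)p(0)\bigr],
\end{equation}
and such a solution exists. If $g_2^3=27g_3^2$, then $\wp$ is given by
(\ref{degen}) and $u$ is an elementary function.
\end{theorem}

\pf By (\ref{cond}) we may take $u=u_B$ everywhere. Then (\ref{lax}) is a
polynomial differential equation for $P$, so all our functions are
analytic. The first identity in (\ref{cons}) integrates to
$u_A+\frac12u^2=c_1$, that is, $s=2c_1-\beta p-u^2$. The second identity
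in (\ref{cons}) and the second in (\ref{traces}) now read
\begin{equation}\label{two}
r^2-pu^2=\beta p^2-2c_1p+c_0,\qquad\qquad u-\kappa r=\alpha p .
\end{equation}
Substitute them into Brahmagupta's identity
\[
(r-\kappa up)^2=(1-\kappa^2p)(r^2-pu^2)+p\,(u-\kappa r)^2,
\]
which is checked by expanding. By (\ref{ode}) the left side is $\dot p^2$,
so
\begin{equation}\label{cubic}
\dot p^2=(1-\gamma p)(\beta p^2-2c_1p+c_0)+\alpha^2p^3
=\delta p^3+mp^2-np+c_0 .
\end{equation}
Moreover $\kappa\dot p=\kappa r-\gamma up=u-\alpha p-\gamma up$, that is,
\begin{equation}\label{linear}
(1-\gamma p)\,u=\alpha p+\kappa\dot p .
\end{equation}

Suppose that $p$ is nonconstant. Since $\delta\neq0$, so is
$x=\delta p/4+m/12$, and (\ref{cubic}) becomes (\ref{weier}) with the
invariants (\ref{inv}). Lemma~\ref{wp} gives (\ref{phase}) and the formula
for $p$. The analytic function $1-\gamma p$ is not identically zero, so it
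has finitely many zeros in $[0,T]$. Away from them, (\ref{linear}) gives
the formula for $u$.

Suppose instead that $p$ is constant for both roots $\pm\kappa$. By
(\ref{miura}), the mean of the two functions $\delta p$ is
$\frac{\gamma}{2}u^2+\alpha u-\gamma c_1$, which is therefore constant in
$t$. As $\delta\neq0$, the numbers $\alpha$ and $\gamma$ are not both
zero. The continuous function $u$ thus takes at most two values, and so
equals $u_B(0)=-\langle S,B\rangle$ throughout. \epf

{\it Remark 1:} Every $S\in su(1,1)$ is the multiplier of exactly one
normal extremal. It is obtained by solving (\ref{lax}) with $u=2\Tr(PB)$,
and is defined for as long as that solution exists. The root $\kappa$ can
be chosen from the initial data. Indeed, by the proof of Lemma~\ref{wp},
$p$ is nonconstant exactly when $(\dot p(0),\ddot p(0))\neq(0,0)$.

{\it Remark 2:} The intermediate results of~\cite{WLZT} were not needed,
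but they follow at once. Squaring (\ref{dub}) and using (\ref{traces}) and
(\ref{cons}) gives
\[
\dot u_B^2=\gamma u_A^2-2\alpha u_Au_B+\beta u_B^2+\delta c_0 .
\]
Along a normal extremal, the two conserved quantities of~\cite{WLZT} are
therefore
\[
u_A+\tfrac12u_B^2=c_1,\qquad
\tfrac12\gamma u_A^2-\alpha u_Au_B-\tfrac12\dot u_B^2-\beta u_A
=-\beta c_1-\tfrac12\delta c_0 ,
\]
and eliminating $u_A$ gives the quartic equation of that paper,
\[
\dot u^2=\tfrac{\gamma}{4}u^4+\alpha u^3+(\beta-\gamma c_1)u^2
-2\alpha c_1u+\gamma c_1^2+\delta c_0 .
\]
For $\gamma=0$, formula (\ref{main}) reduces to
$u=[4\wp(t+a)-\beta/3]/\alpha$, as in~\cite{WLZT}. For $\gamma\neq0$ it
writes the same extremals in a different form, which involves no root of
the quartic and no change of branch along the trajectory.

\section{Examples}\label{sec5}

In both examples $\Tr[(A+vB)^2]<0$ for some real $v$, and $A$ and $B$ are
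linearly independent. Such systems are controllable~\cite{WLZT2}.

{\it Example 1:} Let $A=K_x+2K_z$ and $B=K_x$, a pair taken
from~\cite{WLZT}. Here $\alpha=\gamma=1$, $\beta=-3$ and $\delta=4$. By
Theorem~\ref{abnormal}, the abnormal extremal is $u=-1$, with trajectory
$\exp(2tK_z)$. By Theorem~\ref{normal}, every nonconstant normal extremal
has the form
\[
u=\frac{p\pm\dot p}{1-p},\qquad p(t)=\wp(t+a)+\frac{3-2c_1}{12},
\]
with one sign valid on the whole interval.

{\it Example 2:} This example shows that the choice of $\kappa$ can
matter. Let $A=K_z$, $B=K_x$ and $S=2K_y-K_z$. Then $\alpha=0$,
$\beta=-1$, $\gamma=\delta=1$, $c_0=3$ and $c_1=1$. Hence $m=1$, $n=5$,
$g_2=4/3$ and $g_3=-8/27$. The discriminant vanishes, and
$\wp(z)=\frac13+\sinh^{-2}z$.

For $\kappa=1$ we take $e=(1,i)^{\mathsf T}$ and find $p(0)=-3$ and
$r(0)=u_B(0)=0$. Equations (\ref{phase}) hold with $a=i\pi/2$, so
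\[
p(t)=1-\frac{4}{\cosh^2t},\qquad u(t)=\frac{\dot p}{1-p}=2\tanh t .
\]
For $\kappa=-1$, identity (\ref{miura}) gives
$p=\frac12u^2-1+\dot u\equiv1$, and (\ref{linear}) reduces to $0=0$.

\section{Conclusion}\label{sec6}

We have rederived the description in~\cite{WLZT} of the energy extremals
of a controllable single-input system on $SU(1,1)$. Controllability enters
only through the fact that $A$ and $B$ have no common eigenvector. In the
resulting basis, one entry $p$ of the costate governs both kinds of
extremals. It is a nonzero constant in the abnormal case, which forces
$\gamma\neq0$ and $u=-\alpha/\gamma$. In the normal case it satisfies the
cubic equation (\ref{cubic}), and every nonconstant control is given by
(\ref{main}) for a suitable square root $\kappa$ of $\gamma$.

\end{document}
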